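# Representing Stochastic Finite-State Chatbots with Constant-Depth Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

How much dialogue state can a Transformer keep in its own replies? Transformers trained on the deterministic chatbot ELIZA use their earlier replies as an implicit scratchpad, but real chatbots reply at random. We answer the question for every stochastic finite-state chatbot whose state is determined by the transcript, and for polynomial-size Transformers whose weights may depend on the conversation length $T$.

We give decidable criteria for when a constant-depth model can reproduce such a chatbot against every adaptive user, without extra tokens. For ordinary sampling, the only obstructions are groups of state permutations that the user can keep applying while the replies reveal nothing. For a model with random position embeddings hidden from the user, only the groups realized by deterministic replies remain. Thus exact prediction, sampling, and seeded generation have strictly different power.

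When a criterion holds, the total variation error over a whole conversation is $T^{-\Omega(\log T)}$. When it fails, even a small constant error is unattainable. The negative results are unconditional at constant precision and assume $\mathsf{TC}^0\ne\mathsf{NC}^1$ at logarithmic precision. Under the same assumption, the log-precision question becomes undecidable for chatbots with hidden random state.

## 1 Introduction

A productive way to study neural chatbots is to ask how a Transformer could run a symbolic one. Friedman et al. (2024) did this for ELIZA (Weizenbaum, 1966). They described two ways to track the dialogue state: simulate an automaton on the user's inputs, or read the state off earlier replies. Their trained models took the second route. This leaves open how far such an implicit scratchpad can go. They also point out that their ELIZA is deterministic, unlike the data on which most chatbots are trained.

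These two issues are connected. Consider a chatbot that follows a ball under five cups. The user names permutations of the cups and sometimes asks where the ball is. If every permutation is acknowledged with "I see," the task is the word problem of $S_5$, which is believed to be out of reach at constant depth. Suppose instead that the chatbot tosses a fair coin between "I see" and "Go on." We show that a Transformer which samples its replies still fails. A Transformer which takes its randomness from its position embeddings succeeds: it stores the ball's location in its choice of words, while the user sees what is statistically a fair coin. If the coin's bias depends even slightly on the location, ordinary sampling succeeds too.

Our main result, Theorem 1, settles all such cases for finite-state scripts whose state is determined by the transcript. We associate three nested graphs with a script. The groups of the largest graph govern exact prediction, which is the classical theory of regular languages. We prove that the other two govern sampling and seeded generation.

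First, we give a constant-depth construction that recovers the state by repeatedly shortening a list of candidates (Sec. 3). Next, we prove matching lower bounds, assuming $\mathsf{TC}^0\neq\mathsf{NC}^1$ in the log-precision case, and apply the criteria to variants of ELIZA's memory (Sec. 4). Finally, we show what changes when the state is hidden (Theorem 2).

## 2 Background: Stochastic Scripts

### 2.1 Scripts

A *script* has finite sets $Q$ of states, $A$ of user inputs and $B$ of replies, a start state $q_0$, and rational reply probabilities $P(b\mid q,a)$. An *exchange* is a pair $c=(a,b)$. The next state $q\cdot c$ is defined exactly when $P(b\mid q,a)>0$. For a word $w$ of exchanges, $P(w\mid q)$ is the product of the reply probabilities along $w$ from $q$. It is zero if $q\cdot w$ is undefined.

We assume that scripts are *reduced*: every state is reachable, and the functions $w\mapsto P(w\mid q)$ are distinct. Deleting unreachable states and merging equivalent ones achieves this without changing the conversations.

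A *user* chooses each input from the conversation so far. Users may be randomized and computationally unbounded.

### 2.2 Transformers

For each horizon $T$, we allow a decoder-only Transformer of size $\mathrm{poly}(T)$ with arbitrary position embeddings. Its output is a fixed, unrounded function of a constant number of final coordinates, such as a softmax of $|B|$ logits.

At constant depth, such networks compute exactly nonuniform $\mathsf{AC}^0$ with constant precision, and exactly nonuniform $\mathsf{TC}^0$ with $O(\log T)$-bit precision (Li et al., 2024; see also Merrill and Sabharwal, 2023). Each layer is a constant-depth circuit. Conversely, attention can copy the conversation into the current position, and feedforward layers can then evaluate a circuit level by level. We therefore argue with circuits. They read the past exchanges, padded to length $T$, and the current input.

We compare three kinds of model.

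- A **predictor** outputs the script's reply probabilities, to $T$ bits, after every conversation of positive probability.
- A **sampler** outputs some probability vector, from which the reply is drawn with fresh randomness. This is ordinary decoding.
- A **seeded model** is a distribution over networks that reply deterministically, all obeying the same size and depth bounds. One network is drawn before the conversation and hidden from the user. In the construction of Sec. 3, only the position embeddings are random.

Every sampler gives a seeded model, by drawing its coins in advance. The **error** of either kind is the supremum, over users, of the total variation distance between its conversations of length $T$ and those of the script.

## 3 Constructions

We state the classification and outline the constructions here. The proofs are in Appendices A and B.

### 3.1 Silent and Forced Loops

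**Setup.** The *candidate graph* has a vertex for each $Y\subseteq Q$ with $|Y|\ge2$. It has an edge labelled $c$ from $Y$ to $Y\cdot c$ whenever $c$ is defined on all of $Y$ and is injective there. A path induces a bijection between its end vertices. Its *tracks* are the $|Y|$ state sequences that it carries.

A pair $(Y,a)$ is **silent** if all states in $Y$ have the same reply distribution on $a$, and every possible reply $b$ gives an edge labelled $(a,b)$ at $Y$. The reply then neither tells the candidates apart nor merges them. A silent pair is **forced** if only one reply is possible.

A **trap** is a nonempty set of silent pairs whose edges, taken all together, form a strongly connected graph. A user can stay in a trap forever, whatever the chatbot replies. Define three subgraphs of the candidate graph:

| Model | Graph | Edges |
|---|---|---|
| Predictor | $\mathcal G_{\rm all}$ | edges that lie on a cycle |
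| Sampler | $\mathcal G_{\rm sil}$ | edges of traps |
| Seeded | $\mathcal G_{\rm for}$ | edges of traps made of forced pairs |

We have $\mathcal G_{\rm for}\subseteq\mathcal G_{\rm sil}\subseteq\mathcal G_{\rm all}$, and each graph is a disjoint union of strongly connected components.

A *loop* is a closed path. In each graph, the loops at $Y$ induce a group $G_Y$ of permutations of $Y$. Call the graph **solvable** if every $G_Y$ is solvable. Call it **clocked** if any two loops of equal length at the same vertex induce the same permutation.

**Theorem 1.** *Fix a reduced script and one of the three kinds of model, and let $\mathcal G$ be the corresponding graph. There is $\varepsilon>0$, depending only on the script, such that the following hold for polynomial-size models. For predictors, omit the references to error.*

1. *If $\mathcal G$ is clocked, there is a constant-depth, constant-precision model with error $T^{-\Omega(\log T)}$. Otherwise, the least depth of a constant-precision model with error at most $\varepsilon$ is $\Theta(\log T/\log\log T)$.*
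2. *If $\mathcal G$ is solvable, there is a constant-depth, log-precision model with error $T^{-\Omega(\log T)}$. Otherwise, no such model has error at most $\varepsilon$ for all large $T$, unless nonuniform $\mathsf{TC}^0=\mathsf{NC}^1$.*
3. *It is decidable whether $\mathcal G$ is clocked and whether it is solvable.*

### 3.2 Recovering the Dialogue State

Each position keeps a list of candidate states that contains the true state. One round of the construction reduces the maximum list size from $k$ to $k-1$.

Where consecutive lists are not linked by an edge between $k$-element sets, a shorter list is available immediately. Elsewhere, we try to carry the most recent short list forward. The hypothesis on $\mathcal G$ lets us do this along any number of edges of $\mathcal G$, interrupted by about $\log^2T$ other edges. If there are more interruptions, we use them to eliminate one track. There are two ways to do so.

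**Option 1: Compare likelihoods.** A sampler deletes the track under which its recent replies were least likely. We show that the user cannot cause many interruptions without merging tracks or exposing a false one, except with negligible probability.

**Option 2: Check the seed.** The embedding of position $t$ stores an independent sample $R_t(q,a)\sim P(\cdot\mid q,a)$ for every $q$ and $a$. In state $q$, the model answers $a$ with $R_t(q,a)$. It deletes a track that would have produced different replies. Distinct states use independent coins, so this separates states even when their reply distributions are equal.

## 4 Which Scripts Are Harder to Represent?

### 4.1 Lower Bounds

Inside a trap, the user can make the script multiply permutations while the replies give away nothing about the state. The user cannot choose the replies, and the resulting variation in length could leak information through position embeddings. We handle this by having the user undo each unwanted reply, in such a way that the positions of the useful steps are independent of their contents. A model that continues these conversations accurately must solve a group word problem (Appendix B).

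### 4.2 Comparing the Three Kinds of Model

**Cups.** Let $q\in\{1,\dots,5\}$ be the ball's location. Each "yes" below holds at constant depth and constant precision. Each "no" holds unconditionally at constant precision, and at logarithmic precision if $\mathsf{TC}^0\ne\mathsf{NC}^1$.

| Probability of "I see" | Predictor | Sampler | Seeded |
|---|---|---|---|
| $1$ | no | no | no |
| $1/2$ | no | no | yes |
| $1/2+q/1000$ | no | yes | yes |

In every row, the permutations give loops at $Q$ with group $S_5$, and the question "where?" gives no edge. The loops are forced in the first row. In the second they are silent, and no pair is forced. In the third, no pair is silent.

**ELIZA's memory.** Friedman et al. (2024, App. D.1) compare two rules for cycling through the replies to unmatched inputs. The counter advances either on every such input, or only when one of those replies is actually used. Their models did worse on the first rule.

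Consider a small version with three such replies and a one-slot memory whose content is ignored. Its states are $(s,i)\in\{0,1\}\times\mathbb Z_3$.

- An ordinary input gets a fixed reply and changes nothing.
- A memory input gets a fixed reply and sets $s=1$.
- An unmatched input at $s=0$ gets reply $r_i$ and increments $i$.
- An unmatched input at $s=1$ gets a dequeue reply and sets $s=0$. Under the first rule it also increments $i$.

Under the second rule, every loop induces the identity, so a constant-precision predictor exists. Under the first, an enqueue followed by a dequeue rotates $\{0\}\times\mathbb Z_3$, while two ordinary exchanges fix it. With a single dequeue reply, these loops are forced, and all three kinds of model fail at constant depth and precision. With a random choice of dequeue reply, the rotation is silent and every forced loop is trivial. Then, at constant depth and precision, exactly the seeded models succeed.

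**Scripts without a user.** If $|A|=1$, the states at a vertex of a trap give the same probability to every word. A reduced script therefore has no traps, and always has a constant-depth sampler. Hardness of sampling requires interaction.

### 4.3 Hidden State

A *hidden-state script* draws its reply and next state together, with rational probabilities $P(b,q'\mid q,a)$. Its transcript need not determine its state.

**Theorem 2.**

1. *Suppose that a hidden-state script has no certain reply, for any state and input. For every constant $C$, it has a constant-depth, constant-precision seeded model with error at most $T^{-C}$ that reads only the last $O(\log T)$ exchanges.*
2. *If nonuniform $\mathsf{TC}^0\ne\mathsf{NC}^1$, it is undecidable whether a hidden-state script has a constant-depth, log-precision sampler with error tending to zero. The same holds for seeded models.*

The proof is in Appendix C.

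## 5 Discussion and Related Work

**Expressivity with automata.** The predictor case of Theorem 1 is a reformulation of known results on regular languages (Barrington, 1989; Barrington et al., 1992), included for comparison. Liu et al. (2023) and Yang et al. (2024) give the corresponding Transformer constructions for solvable and counter-free automata. These results require correctness on every string. Our list-shortening scheme follows the idea of the holonomy decomposition (Zeiger, 1967; Eilenberg, 1976). What is new is identifying which of its groups survive random replies, and proving that exactly those groups matter.

**Stochastic sources.** For sources without a user, Travers and Crutchfield (2011) prove exponentially fast synchronization when transitions are determined by the output. This anticipates the last example of Sec. 4.2. Sharan et al. (2018) show that short windows predict hidden Markov models well on average, and Hu et al. (2024) give log-depth Transformer constructions for such models. Arnon et al. (2026) recover a sequential sampler's next-token distribution from its prefix, at a cost essentially linear in the number of states. We know of no earlier classification by depth for stochastic scripts facing adaptive users. Our traps are end components in the sense of de Alfaro (1997), and they resemble the dark subspaces of Maassen and Kümmerer (2006).

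**Information hidden in wording.** Giving each state its own coins is the random-map representation used by Propp and Wilson (1996). Using a secret key to put information into text without visibly changing its distribution is the basis of distortion-free watermarking and steganography (Kuditipudi et al., 2024; Zamir, 2024). Here the recipient is the model itself, and Theorem 1 says exactly when this channel replaces depth.

For the cups script with a fair coin, the channel is necessary. A successful model that ignored the wording of its acknowledgements would also run the deterministic script. So wording that looks uninformative can carry essential state, which suggests extending the counterfactual edits of Friedman et al. to paraphrases.

## 6 Conclusion

We classified the stochastic finite-state scripts with transcript-determined state that constant-depth Transformers can reproduce. The classification is unconditional at constant precision and assumes $\mathsf{TC}^0\neq\mathsf{NC}^1$ at logarithmic precision. A sampler must compute the permutations about which its replies are silent. A seeded model must compute only those for which it has no choice of reply.

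**Limitations.** The results concern representation, and make no claim about training. The networks depend on $T$, and the constants can be very large functions of the script. Unbounded copying and unbounded queues are not finite-state. The guarantee for seeded models covers one conversation per seed, with a user who cannot rewind the model or inspect its embeddings. The complexity assumption cannot be dropped: if $\mathsf{TC}^0=\mathsf{NC}^1$, every script of Sec. 2.1 has a constant-depth, log-precision predictor.

## A Construction Details

We use the following facts about nonuniform polynomial-size circuits.

- **(F1)** In $\mathsf{AC}^0$, one can evaluate any function of $O(\log T)$ bits by table lookup. One can also count marked positions up to any fixed power of $\log T$ (Ajtai and Ben-Or, 1984; Fagin et al., 1985).
- **(F2)** Multiplying $m$ elements of a fixed finite group is in $\mathsf{TC}^0$ if the group is solvable, and is $\mathsf{NC}^1$-complete under $\mathsf{AC}^0$ reductions otherwise (Barrington, 1989).
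- **(F3)** Counting $m$ bits modulo a fixed prime requires depth $\Omega(\log m/\log\log m)$ with AND, OR and NOT gates (Smolensky, 1987).
- **(F4)** A distribution over depth-$d$ circuits that is correct on each input with probability at least $2/3$ yields one correct circuit of depth $d+O(1)$. Only AND, OR and NOT gates are added (Ajtai and Ben-Or, 1984).

In this appendix, either $\mathcal G$ is clocked and $\mathcal C=\mathsf{AC}^0$, or $\mathcal G$ is solvable and $\mathcal C=\mathsf{TC}^0$. Edges of the candidate graph outside $\mathcal G$ are *exceptional*. Put $N=2^{|Q|}$ and $\Lambda=\max(N,\lceil\log^2T\rceil)$. Maps compose from left to right.

### A.1 Following a Known Path

**Lemma 3.** *Given the vertices and labels of a path in $\mathcal G$, its bijection can be computed in $\mathcal C$.*

*Proof.* Suppose $\mathcal G$ is clocked. Two paths with the same endpoints and length can be closed by the same return path, so they induce the same bijection. We look it up from the endpoints and length.

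Suppose $\mathcal G$ is solvable. Fix a root $X$ in each component. For each vertex $Y$ there, fix a bijection $\tau_Y:X\to Y$ induced by a path. If an edge from $Y$ to $Y'$ induces $\beta$, then $\tau_Y\beta\tau_{Y'}^{-1}\in G_X$. Indeed, if $\rho$ is induced by a path from $Y'$ to $X$, both $\tau_Y\beta\rho$ and $\tau_{Y'}\rho$ lie in $G_X$. The product of these elements along the path telescopes, and (F2) computes it. ∎

### A.2 Deleting a Track Safely

Here $\mathcal G$ is $\mathcal G_{\rm sil}$ or $\mathcal G_{\rm for}$. Give the edge labelled $(a,b)$ at $Y$ the weight

$$
\omega(Y,a,b)=\prod_{q\in Y}P(b\mid q,a)^{e},\qquad
e=\begin{cases}1/|Y|&\text{for samplers,}\\ 1&\text{for seeded models.}\end{cases}
$$

Set $\omega=0$ where there is no edge. Then $\sum_b\omega(Y,a,b)\le1$. Call $(Y,a)$ *tight* if equality holds. For samplers, the arithmetic–geometric mean inequality shows that the tight pairs are exactly the silent pairs. For seeded models, equality requires all the distributions to be the same point mass, on a reply that gives an edge. So the tight pairs are exactly the forced pairs.

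Call a pair *internal* if it belongs to a trap of tight pairs, and *exceptional* otherwise. An edge is exceptional exactly when its pair is.

In the *leaky walk*, a user chooses an input $a$ at the current vertex $Y$. The walk follows the edge $(a,b)$ with probability $\omega(Y,a,b)$, and dies with the remaining probability.

**Lemma 4.** *There is $\gamma>0$ such that, for every user and starting vertex, the walk makes and survives $\Lambda$ exceptional steps with probability at most $(1-\gamma^N)^{\lfloor\Lambda/N\rfloor}$.*

*Proof.* We first number the components of $\mathcal G$, including isolated vertices, so that every tight exceptional pair has an edge to a lower-numbered component.

Let $S$ be the union of the components not yet numbered. Suppose each of them had a tight exceptional pair with all its edges inside $S$. Choose one such pair for each, and add all internal pairs in $S$. In the resulting graph, take a strongly connected component with no outgoing edge. It is a union of components of $\mathcal G$, so it contains a chosen pair. The chosen and internal pairs at its vertices form a trap of tight pairs. This contradicts the chosen pair being exceptional. Hence in some remaining component, every tight exceptional pair has an edge leaving $S$. Give that component the next number.

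Let $\gamma\in(0,1)$ be a lower bound on all positive edge weights and all positive death probabilities. Internal steps preserve the component. Each exceptional step kills the walk or lowers the component number with probability at least $\gamma$. By induction on $i$, a walk in component $i$ survives $i$ exceptional steps with probability at most

$$(1-\gamma)+\gamma(1-\gamma^{i-1})=1-\gamma^i.$$

There are at most $N$ components. Apply this bound to successive blocks of $N$ exceptional steps. ∎

Now let $c_1,\dots,c_T$ be a conversation with the script, where $c_t=(a_t,b_t)$, and let $q_t$ be the state after $c_t$. In the seeded case, generate it by $b_t=R_t(q_{t-1},a_t)$. This has exactly the script's law, because $R_t$ is independent of $q_{t-1}$, $a_t$ and the earlier conversation.

A *window* is a triple $(s,t,Y)$ such that $q_s\in Y$ and $w=c_{s+1}\cdots c_t$ labels a path from $Y$ with exactly $\Lambda$ exceptional edges. The window is *bad* in the following case:

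- For samplers: $P(w\mid q_s)=\min_{q\in Y}P(w\mid q)$.
- For seeded models: every track $(p_u)$ *agrees with the seed*, meaning $R_u(p_{u-1},a_u)=b_u$ for $s<u\le t$.

**Lemma 5.** *For every user, the probability that a bad window exists is at most $TN(1-\gamma^N)^{\lfloor\Lambda/N\rfloor}=T^{-\Omega(\log T)}$.*

*Proof.* A bad window stays bad when cut off after its last exceptional edge. For samplers, this holds because internal edges multiply all likelihoods by the same positive factor.

Fix $s$ and $Y$, and condition on the first $s$ exchanges, with $q_s\in Y$. Let $w$ label a path from $Y$ that ends with its $\Lambda$-th exceptional edge. Write $\omega(w)$ for the product of its weights. Write $U(w)$ for the product of the user's conditional probabilities of its inputs.

For samplers, if $w$ makes the window bad, its probability is

$$U(w)P(w\mid q_s)\le U(w)\prod_{q\in Y}P(w\mid q)^{1/|Y|}=U(w)\,\omega(w).$$

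For seeded models, the tracks occupy distinct states at each time, so they consult distinct, independent entries of the seed. One of them is the true track. The probability that $w$ occurs and all tracks agree with the seed is therefore

$$U(w)\prod_{q\in Y}P(w\mid q)=U(w)\,\omega(w).$$

The sum of $U(w)\omega(w)$ over these $w$ is at most the probability bounded in Lemma 4. Take a union bound over $s$ and $Y$. ∎

### A.3 Shortening the Lists

Start with $Y_0=\{q_0\}$ and $Y_t=Q$ for $t>0$. For $k=|Q|,\dots,2$, replace the lists $Y_t$, of size at most $k$, by lists $Y'_t\subseteq Y_t$ of size at most $k-1$, as follows.

Call $t$ a *break* unless $t>0$, $|Y_{t-1}|=k$, and $c_t$ labels an edge from $Y_{t-1}$ to $Y_t$. If $t$ is not a break, let $r<t$ be the latest break. Then $c_{r+1}\cdots c_t$ labels a path through $Y_r,\dots,Y_t$.

1. At a break, put $Y'_0=Y_0$ or $Y'_t=Y_t\cap(Y_{t-1}\cdot c_t)$. This set has fewer than $k$ elements, since otherwise $t$ would not be a break.
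2. If the path from $r$ has fewer than $\Lambda$ exceptional edges, put $Y'_t=Y'_r\cdot c_{r+1}\cdots c_t$.
3. Otherwise, take its shortest suffix with $\Lambda$ exceptional edges. Delete from $Y_t$ the endpoint of one track of that suffix. A sampler chooses a track of least likelihood. A seeded model chooses a track that disagrees with the seed, or any track if there is none.

Suppose there is no bad window and each $Y_t$ contains $q_t$. Cases 1 and 2 clearly retain $q_t$. In case 3 the suffix is a window that is not bad, so the deleted track is not the true one. Distinct tracks have distinct endpoints, so $q_t$ is retained again. After the last round, $Y_t=\{q_t\}$.

**Each round is in $\mathcal C$.** Breaks and exceptional edges are detected from neighbouring positions. By (F1), we can locate the last $\Lambda$ exceptional edges after $r$, or all of them if there are fewer. Lemma 3 computes the bijections of the stretches between them. This leaves a sequence of at most $2\Lambda+1$ bijections. All its prefix compositions can be found by a constant number of rounds of table lookup, on blocks of $O(\log T)$ items.

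We now know the state of every track at every exceptional edge. Only those edges matter in case 3: silent edges contribute equal likelihoods, and forced edges always agree with the seed. Agreement is a conjunction of lookups. The order of the likelihoods depends only on how often each track uses each triple $(q,a,b)$ on exceptional edges. These are constantly many counts, each at most $\Lambda$, so (F1) applies.

There are $|Q|-1$ rounds, and the list at time $t$ uses only data from times up to $t$.

### A.4 The Upper Bounds and Decidability

Let $\hat q$ be the decoded state, or $q_0$ if the list is empty. The sampler outputs $P(\cdot\mid\hat q,a_{t+1})$, and the seeded model outputs $R_{t+1}(\hat q,a_{t+1})$. Couple either model with the script until the first decoding mistake. A mistake implies a bad window in the script's conversation, so Lemma 5 bounds the error. Writing probabilities to $T$ bits adds only $O(T2^{-T})$.

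For predictors, a path has fewer than $N$ edges that do not lie on cycles. Case 3 never occurs, and decoding is always correct.

For an arbitrary script, compose the transition maps in a tree of fan-in $\lceil\log T\rceil$, with a table lookup at each node. This computes the state in depth $O(\log T/\log\log T)$, and gives all three kinds of model.

Finally, traps can be found by enumeration. The groups $G_Y$ are found by reachability among pairs consisting of a vertex and a bijection from $Y$ to it. Running two copies of this finite graph in lockstep tests whether $\mathcal G$ is clocked. This proves the upper bounds and part 3 of Theorem 1. ∎

## B Lower Bound Details

### B.1 Loops of Equal Length

**Lemma 6.** *If $\mathcal G$ is not clocked, there are a vertex $Y$, a nontrivial subgroup $H\le G_Y$, and loops $(x_h)_{h\in H}$ at $Y$ of one common length, with $x_h$ inducing $h$. If $\mathcal G$ is not solvable, this holds with $H$ non-solvable.*

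*Proof.* Choose a vertex $Y$ witnessing the hypothesis. Let $S_n$ be the set of permutations induced by loops of length $n$ at $Y$. Choose $n$ with $|S_n|$ maximal, and put $\ell=n|G_Y|$ and $H=S_\ell$. Appending a fixed loop is injective on permutations, so $|H|$ is also maximal. Moreover, $H$ contains the identity.

If a loop of length $j$ induces $g$, then $gH$ and $Hg$ are contained in $S_{\ell+j}$. By maximality, both equal $S_{\ell+j}$. Taking $j=\ell$ and $g=1$ gives $S_{2\ell}=H$, so $H$ is a subgroup. It is normal, and loops of equal length lie in the same coset. Since the loops $uv$ and $vu$ have equal length, $G_Y/H$ is abelian.

Thus $H$ is non-solvable if $G_Y$ is. It is nontrivial if some $|S_n|\ge2$. ∎

### B.2 The Reduction

From a depth-$d$ model with small error, we compute $h=h_1\cdots h_m$ for $h_i\in H$ and $m=\Theta(T)$, in depth $d+O(1)$. The lower bounds then follow from (F2)–(F4), because a nontrivial $H$ has an element of prime order.

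It suffices to succeed with probability $2/3$ on uniformly random inputs. Indeed, take $r_0=1$ and independent uniform $r_1,\dots,r_m\in H$. The elements $r_{i-1}^{-1}h_ir_i$ are independent and uniform, and their product is $hr_m$ (Kilian, 1988). It therefore suffices to compute the image $qh$ of each fixed $q\in Y$ with failure probability at most $1/(3|Q|)$.

Since the script is reduced, there are a finite set $Z$ of words and $\Delta>0$ such that any two states differ by at least $\Delta$ in $P(z\mid\cdot)$ for some $z\in Z$. So we need only estimate each $P(z\mid qh)$ with error less than $\Delta/2$.

Fix a word $u$ with $q_0\cdot u=q$, and let $p=P(u\mid q_0)>0$. Choose $\varepsilon$ so that, for every $q\in Y$,

$$\varepsilon\le\frac{p\Delta}{96\,|Z|\,|Q|}.$$

Write $x=x_{h_1}\cdots x_{h_m}$. The blocks have equal length, so each symbol of $x$ depends on a single $h_i$.

**Predictors.** Evaluate the model along $z$ after the prefix $ux$, and multiply its probabilities to constant accuracy. If a reply in $z$ is impossible, its zero factor makes later outputs irrelevant.

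**Seeded models.** Consider the user who types the inputs of $uxz$ regardless of the replies. Since $x$ is forced, the script produces $uxz$ with probability $p\,P(z\mid qh)$. The model's probability differs by at most $\varepsilon$.

We can test whether a drawn network produces $uxz$ by evaluating it on all prefixes in parallel. A constant number of independent draws estimates this probability within $\varepsilon$, with the required confidence. Dividing by $p$ gives error at most $2\varepsilon/p<\Delta/2$.

**Samplers.** The loops $x_g$ lie in one component of $\mathcal G_{\rm sil}$. Hence $p_g=P(x_g\mid y)>0$ does not depend on $y\in Y$. Let $\kappa=(\sum_{g\in H}1/p_g)^{-1}$.

The user first types the inputs of $u$, and gives up if the replies differ from those of $u$. Otherwise it makes a sequence of *attempts*. In each attempt, it picks $g$ with probability $\kappa/p_g$ and types the inputs of $x_g$ for as long as the replies match. If all replies match, the attempt *succeeds with label $g$*. This has the same probability $\kappa$ for every $g$.

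If a reply does not match, the exchange is still an edge of the same component, because its pair belongs to a trap. The user then steers within the component until the whole attempt is a loop at $Y$ inducing the identity. A path achieving this always exists: return to $Y$, then follow a loop inducing the inverse permutation. There are finitely many possible vertices and accumulated bijections, so these paths can be chosen of bounded length. The user tries such a path and plans again after each mismatch. Each plan succeeds with probability bounded away from zero, so an attempt has bounded expected length.

Against the script, the attempts are independent and identically distributed, since every pair used is silent. Let $W$ be the conversation up to the $m$-th success. Let $E$ be the event that $u$ occurs and that $W$ leaves room for every $z\in Z$ before time $T$. By Markov's inequality, some $m=\Theta(T)$ gives $\Pr[E]\ge p/2$.

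The *skeleton* records the failed attempts and the positions of the successful ones. Given $E$, the success labels $h_1,\dots,h_m$ are independent, uniform, and independent of the skeleton. This is because all successful attempts have the same probability and the same length. The state after $W$ is $qh$.

For each $z\in Z$, let the user finish by typing the inputs of $z$. Let $M(z\mid W)$ be the product of the model's reply probabilities along $z$ after $W$. Let $\mu(W)$ and $\mu'(W)$ be the probabilities that $E$ holds with conversation $W$, under the script and the model respectively. The error bound holds for each fixing of the user's coins, so it also holds for the joint law of those coins and the conversation. Consequently,

$$\sum_W|\mu(W)-\mu'(W)|\le2\varepsilon,$$

$$\sum_W\bigl|\mu(W)P(z\mid q_0\cdot W)-\mu'(W)M(z\mid W)\bigr|\le2\varepsilon.$$

By the triangle inequality, under the script,

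$$\mathbb E\bigl[\,|P(z\mid qh)-M(z\mid W)|\;\big|\;E\,\bigr]\le 8\varepsilon/p.$$

Given $E$, some $z\in Z$ has deviation above $\Delta/4$ with probability at most $32|Z|\varepsilon/(p\Delta)\le1/(3|Q|)$. Fix a skeleton for which this bound holds over the uniform labels. Every symbol of $W$ is now constant or depends on a single $h_i$. A constant number of parallel evaluations of the model gives each $M(z\mid W)$ within $\Delta/8$, and hence identifies $qh$. This completes the proof of Theorem 1. ∎

## C Hidden-State Details

### C.1 Scripts with No Certain Reply

Suppose every reply has probability at most $1-\gamma$, given any state and input. Let the seed contain independent samples $R_t(q,a)=(b,q')$. Running from $q_0$ on these samples gives exactly the script's law.

To recover the state at time $t$, start a track from every state at time $t-L$ and run it on the seed and the observed inputs. Return the endpoint of any track that reproduces all the observed replies. If $t<L$, run directly from $q_0$.

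The true track always survives, and a track that meets it stays with it. While a track is in a different state, it consults a fresh entry independent of the true one. It therefore matches the reply with probability at most $1-\gamma$. By coupling, the error is at most $T|Q|(1-\gamma)^L$, which is at most $T^{-C}$ for some $L=O(\log T)$. For a fixed seed and time, the reply depends on $O(\log T)$ bits, so (F1) applies. ∎

### C.2 Undecidability

We use the standard encoding of Post's correspondence problem in probabilistic automata, with the amplification idea used by Gimbert and Oualhadj (2010). An instance consists of non-erasing morphisms $\varphi,\psi:\Gamma^*\to\{1,2\}^*$ whose letter images have length at most $K$. It is undecidable whether there is a *solution*: a nonempty $v$ with $\varphi(v)=\psi(v)$.

**Two hidden coins.** Start a hidden bit at $0$. On digit $d$, keep it with probability $1/3$, set it to $1$ with probability $d/3$, and otherwise set it to $0$. After $\varphi(v)$, it equals $1$ with probability $x(v)$, the ternary fraction whose digits are $\varphi(v)$ reversed. Define $y(v)$ likewise from $\psi$. If $\varphi(v)\ne\psi(v)$, then $|x(v)-y(v)|\ge3^{-K|v|}$.

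Take independent copies of these bits, and a further bit that survives each letter with probability $9^{-K}$. With a random three-way choice, a finite-state machine reading a nonempty $v$ can toss a hidden coin with either of the biases

$$\alpha(v)=\frac{2x(v)y(v)+9^{-K|v|}}3,\qquad \beta(v)=\frac{x(v)^2+y(v)^2}3.$$

Set both to zero on the empty word. Then $\alpha(v)>\beta(v)$ exactly when $v$ is a solution.

**The script.** The script stores $g\in A_5$, initially the identity, and works in phases. At the start of a phase, it secretly chooses $\theta\in\{\alpha,\beta\}$ uniformly. The user types words ended by commas, grouped into rounds ended by semicolons. Each word $v$ causes a hidden toss with bias $\theta(v)$. A round is *won* if all its tosses are heads.

The user ends the phase by naming $h\in A_5$, and unfinished words and rounds are ignored. The phase *passes* if $\theta=\alpha$ and some round was won, or if $\theta=\beta$ and none was. The script announces the result. It replaces $g$ by $gh$ on a pass and by the identity on a failure. On the input "?" it announces $g$ and changes nothing. All other replies are blank.

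Given the transcript, a phase passes with probability $\frac12+\frac12(V_\alpha-V_\beta)$, where

$$V_\theta=1-\prod_{\text{rounds}}\Bigl(1-\prod_{v\text{ in the round}}\theta(v)\Bigr).$$

This is computable in $\mathsf{TC}^0$, which contains iterated addition, iterated multiplication and division (Hesse et al., 2002).

**If there is no solution,** then $V_\alpha\le V_\beta$, and every phase passes with probability at most $1/2$. A run of $\lceil\log_2^2T\rceil$ passes has probability $T^{-\Omega(\log T)}$. Outside this event, $g$ is a product of $O(\log^2T)$ elements visible in the transcript, which (F1) computes. So the script has a constant-depth sampler, and hence a seeded model, with error tending to zero.

**If $v$ is a solution,** write $\alpha>\beta$ for its two biases. Given $m$, use phases of $r=\lceil\alpha^{-n}\ln(100m)\rceil$ rounds, each containing $n$ copies of $v$. Then $V_\alpha\ge1-1/(100m)$. For a suitable $n=O(\log m)$,

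$$V_\beta\le r\beta^n\le2\ln(100m)(\beta/\alpha)^n\le1/(100m).$$

Such a phase has length $\mathrm{poly}(m)$ and passes with probability at least $1-1/(100m)$.

Consider the conversation with $m$ such passing phases, naming $h_1,\dots,h_m$, followed by the exchange $(?,g)$. For the user who types its inputs, it has probability at least $0.99$ if $g=h_1\cdots h_m$, and zero otherwise. A seeded model with error at most $1/4$ produces it with probability at least $0.74$ in the first case and at most $0.25$ in the second.

As in Appendix B.2, we can test in constant depth whether a drawn network produces this conversation. By (F4) and (F2), a constant-depth seeded model or sampler with error tending to zero would give $\mathsf{TC}^0=\mathsf{NC}^1$. Under the assumption of Theorem 2, such a model therefore exists exactly when the instance has no solution. ∎
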